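\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\NEA}{\mathrm{NEA}}
\newcommand{\half}{\tfrac12}

\title{Nested Elastic Averaging: Near-Nesterov Rates on a Shared Smooth Convex Loss from Logarithmically Many Momentum-Free Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In elastic averaging, workers run gradient descent and pull their models together. It has been suggested that adding workers improves the linear convergence rate of such a system. With a common constant learning rate this is false. We prove that it is true when learning rates may depend on the worker and on time, and that the gain is exponential in the number of workers until it nears Nesterov's limit. Our workers share one smooth convex loss. They only take gradient steps with nonnegative learning rates and average their models in groups, on a schedule fixed in advance. For condition number $\kappa$ and any fixed $\nu>0$, $m$ such workers halve the squared distance to the optimum in
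\[
O\bigl(\kappa^{1/2+\nu}+e^{-cm}\kappa^{0.786\ldots}\bigr)
\]
iterations, with constants depending on $\nu$. The exponent $0.786\ldots$ is the best possible for one worker. Thus $O(\log\kappa)$ workers come within $\nu$ of the optimal exponent $1/2$. With $\kappa^\nu$ workers we obtain $O(\sqrt\kappa)$. The near-optimal rate survives bounded gradient errors and differential privacy, with a factor $\kappa^\nu$ in the error floor.
\end{abstract}

\section{Introduction}

Many distributed learning systems are built from two operations: a worker takes a gradient step on its own model, and workers average their models. Elastic averaging SGD \cite{easgd} and D-PSGD \cite{dpsgd} have this form. So does the private leader-follower algorithm LEASGD of Cheng \textit{et al.} \cite{leasgd}. More workers are known to reduce the effect of gradient noise. Cheng \textit{et al.} draw a stronger conclusion from their analysis: on a strongly convex loss, more workers should also improve the linear rate of convergence.

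However, averaging conserves the sum of the models, and it never leaves their convex hull. With a common constant learning rate, no number of workers improves on the worst-case rate of gradient descent (Proposition~\ref{p:none}). Varying the learning rate over time does help. The silver schedule of Altschuler and Parrilo \cite{silver} lowers the iteration count of one worker from order $\kappa$ to order $\kappa^{0.786\ldots}$, and this exponent is now known to be optimal for predetermined step sizes \cite{yeliu,jeonghong}. For several workers, Chen \textit{et al.} \cite{chen} find that worker-specific learning rates can beat constant-step gradient descent when the local smoothness constants differ. Nesterov's $\sqrt\kappa$ \cite{nesterov} is obtained with momentum. A few workers could simulate it if one could overwrite its model with a peer's, or apply a gradient to a model other than the one at which it was computed. We ask whether gradient steps and averaging suffice without these extra operations.

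We show that they do, by a schedule that we call \emph{nested elastic averaging} (NEA). On a shared smooth convex loss it improves on every predetermined single-worker schedule by a factor exponential in the number of workers, until it comes within an arbitrarily small power of Nesterov's rate (Proposition~\ref{p:main}). Logarithmically many workers reach that point. We also give a differentially private version for workers whose gradients differ by a bounded amount (Proposition~\ref{p:private}).

The mechanism is that a worker who takes a long step and then rests stores a gradient. That worker cannot compute another useful gradient until it gives the stored one back, so a direct simulation of momentum over $\sqrt\kappa$ steps would tie up a number of workers polynomial in $\kappa$. We store only a bounded number of gradients on each of logarithmically many time scales. The main step is an inequality that passes from one scale to the next with no accumulating error.

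Several ingredients are borrowed. Accelerating an inexact inner solver goes back at least to \cite{ms,catalyst}. Our comparison with the last iterate follows the analysis of methods that make gradients small \cite{ogmg,lpr}. Inequality \eqref{reach} and Lemma~\ref{l:silver} are forms of the composition rules for silver step sizes \cite{silver,gsw,zj}.

\section{Nested Elastic Averaging Algorithm and Privacy-preserving Scheme}

\subsection{Problem Setting}

There are $m$ workers, and worker $i$ stores only its model $w^i\in\mathbb R^d$. The loss $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $w^*$. When $f$ is $\mu$-strongly convex we write $\kappa=L/\mu$. In iteration $t$ the workers are partitioned into groups, possibly singletons, and each member $i$ of a group $I$ sets
\begin{equation}\label{update}
w^i_{t+1}=\frac1{|I|}\sum_{i'\in I}\bigl(w^{i'}_t-\eta^{i'}_t\nabla f(w^{i'}_t)\bigr),\qquad \eta^{i'}_t\ge0 .
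\end{equation}
A \emph{schedule} fixes all groups and learning rates in advance. It has \emph{reach} $A$ if, for every such $f$, workers that all start at $x$ all finish at one point $x^+$, and
\begin{equation}\label{reach}
A\bigl(f(x^+)-f(w)\bigr)+\half\nm{x^+-w}^2+\tfrac{A^2}2\nm{\nabla f(x^+)}^2\le\half\nm{x-w}^2\qquad\text{for all }w .
\end{equation}
Gradient flow run for time $A$ gives the same guarantee.

Group averaging can be carried out with the symmetric elastic pulls of \cite{easgd,leasgd}, in which two workers each move a fraction $\alpha$ of the way to the other. Suppose $p$ leaders share a model and one follower visits them in turn with $\alpha=\frac1{p+1},\frac1p,\dots,\frac12$. Then all $p+1$ workers end at their mean. Further followers are added one at a time.

\subsection{Nested Leader-Follower Topology}

Fix an integer $K\ge16$. For $1\le l\le k\le K$ put
\[
n_k=1+\frac{\min(k-1,K-k)}{16},\qquad \Gamma=\sum_{k=1}^Kn_k\ge\frac{K^2}{64},\qquad
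b_{kl}=\prod_{i=l+1}^k\frac{n_i-1}{n_{i-1}} .
\]
Then $b_{kk}=1$, $\sum_{l\le k}b_{kl}=n_k$, and $b_{Kl}=0$ for $l<K$.

The routine $\NEA_j(A)$ acts on $M$ workers. At most $16\Gamma$ of them are \emph{followers}, whose models are arbitrary. The others are \emph{leaders} and share one model. In $\NEA_0(A)$, one leader takes a gradient step with learning rate $MA$ and all $M$ workers average. For $j\ge1$, put $\eta=A/\Gamma$. The routine $\NEA_j(A)$ makes $K$ calls to the level below. A worker \emph{assigned} to a call rests until that call begins.
\begin{enumerate}
\item Choose $16\Gamma$ workers, including all the followers, and average them. For each $k$, assign $16n_k$ of them to call $k$. Assign $48$ of the remaining leaders to call $2$.
\item For $k=1,\dots,K$:
\begin{enumerate}
\item The workers assigned to call $k$ are its followers, and the unassigned workers are its leaders. These $M_k$ participants run $\NEA_{j-1}(\eta M/M_k)$ and finish, unassigned, at a common model $x_k$.
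\item For each $k'$ with $k<k'<K$, a different participant takes a gradient step with learning rate $\eta Mb_{k'k}$ and is assigned to call $k'$.
\end{enumerate}
\end{enumerate}
A call has at most $16n_k+K+47\le16\Gamma$ followers, as required. At most $16\Gamma+48+K^2/2\le2K^2$ workers rest during a call, and none rests during call $K$. By induction, $\NEA_j$ takes at most $2K^j-1$ iterations. Unlike in LEASGD, the roles come from the schedule and not from a ranking of losses.

\subsection{Privacy-preserving Scheme}

In the private setting worker $i$ holds $n$ records. It replaces $\nabla f(w)$ by $\bar g^i(w)$, the mean of its per-record gradients clipped to norm $C$, plus the gradient of any public regularizer. Replacing one record changes $\bar g^i(w)$ by at most $2C/n$. As in \cite{abadi,leasgd}, the worker adds noise $\mathcal N(0,\sigma^2I)$, but we let $\sigma$ depend on the step.

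We use zero-concentrated differential privacy (zCDP) \cite{zcdp}. One such step is $2C^2/(n^2\sigma^2)$-zCDP, and these parameters add under adaptive composition. A $\psi$-zCDP mechanism is $(\psi+2\sqrt{\psi\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.

\section{Analysis}

\textbf{Convergence Rate Analysis.} As in \cite{leasgd}, let $d_t=\frac1m\sum_i\mathbb E\nm{w^i_t-w^*}^2$. We first record why the original update cannot have the claimed property.

\begin{proposition}[Common constant learning rate]\label{p:none}
Suppose all workers start at one point and use one constant learning rate $\eta$ with unbiased gradients. They may exchange symmetric elastic pulls in any pattern, even one that depends on their losses. For some $\mu$-strongly convex, $L$-smooth $f$, we have $d_t\ge\bigl(\frac{\kappa-1}{\kappa+1}\bigr)^{2t}d_0$ for all $t$ and $m$.
\end{proposition}

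Let $\beta=\log_2(1+\sqrt2)=1.271\ldots$, so that $1/\beta=0.786\ldots$. Our main result is the following.

\begin{proposition}[Acceleration by averaging]\label{p:main}
For each $\nu\in(0,\frac12)$ there are $c_\nu,C_\nu>0$ with the following properties, for workers that share the loss $f$.
\begin{enumerate}
\item[(a)] For all $m,T\ge1$, some schedule of at most $T$ iterations has reach
\[
A\ge\frac{c_\nu}L\min\bigl\{T^{2-\nu},\;e^{c_\nu m}T^{\beta}\bigr\}.
\]
If $m\ge T^\nu$, some such schedule has reach $A\ge c_\nu T^2/L$. In both cases
\[
f(x^+)-f(w^*)\le\frac{\nm{x-w^*}^2}{2A},\qquad \nm{\nabla f(x^+)}\le\frac{\nm{x-w^*}}A .
\]
\item[(b)] If $f$ is $\mu$-strongly convex, then for every $m$ there is a schedule of length
\[
T\le C_\nu\max\bigl\{\kappa^{1/2+\nu},\;e^{-c_\nu m}\kappa^{1/\beta}\bigr\}
\]
whose repetition from a common start gives $d_{rT}\le2^{-r}d_0$ for all $r$. If $m\ge\kappa^\nu$, one can take $T\le C_\nu\sqrt\kappa$.
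\end{enumerate}
\end{proposition}

For $m=1$ these are the silver rates, which a single worker cannot improve \cite{yeliu,jeonghong}. Each further batch of $O_\nu(1)$ workers halves the iteration bound in (b) until it reaches order $\kappa^{1/2+\nu}$, which happens at $m=O_\nu(\log\kappa)$. No number of workers can pass the orders $T^2$ and $\sqrt\kappa$ in high dimension. Indeed, on Nesterov's tridiagonal quadratics \cite[Section 2.1]{nesterov}, an iteration of \eqref{update} activates at most one new coordinate.

The gain does not come from parallel computation. In the schedules behind the two general bounds, an iteration evaluates $O_\nu(1)$ gradients in total and needs $O_\nu(m)$ pairwise pulls. With $m=\Theta_\nu(\log\kappa)$ workers, one halving therefore costs $O_\nu(\kappa^{1/2+\nu})$ gradients and $O_\nu(\kappa^{1/2+\nu}\log\kappa)$ transmitted vectors.

\medskip\noindent\textbf{Privacy trade-off analysis.} Long steps might be expected to amplify the privacy noise. If the budget is divided suitably among the steps, the amplification is an arbitrarily small power of $\kappa$.

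\begin{proposition}[Private convergence rate]\label{p:private}
For each $\nu\in(0,\frac12)$ there is $C_\nu$ such that the following holds. Let $\kappa=L/\mu\ge2$, $m\ge C_\nu\log\kappa$, $r\ge1$ and $\psi>0$. There is a schedule of at most $C_\nu r\kappa^{1/2+\nu}$ iterations, with predetermined noise scales, for which the list of all models at all times is $\psi$-zCDP. If $f$ is $L$-smooth and $\mu$-strongly convex, and $\nm{\bar g^i(w)-\nabla f(w)}\le\sigma_1$ for all $i$ and $w$, then its output $\hat w$ from a common start $x$ satisfies
\[
\mathbb Ef(\hat w)-f(w^*)\le2^{-r}\bigl(f(x)-f(w^*)\bigr)+\frac{C_\nu\kappa^\nu}\mu\Bigl(\sigma_1^2+\frac{dC^2}{mn^2\psi}\Bigr).
\]
\end{proposition}

The parameter $\sigma_1$ covers both clipping bias and differences between the workers' data. Apart from the factor $\kappa^\nu$, the privacy term has the usual order for workers who trust no one \cite{lowy}. It decreases with $m$ and does not grow with $r$.

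The guarantees hold at the end of each schedule, and resting workers may be far from the optimum in between. The constants are large, so we make no practical claim. We do not prove that logarithmically many workers are necessary. All proofs follow.

\appendix
\section*{Supplementary Material}

\section{The Inequality Preserved by Nesting}\label{s:inv}

Write $D(w,x)=f(w)-f(x)-\ip{\nabla f(x)}{w-x}$. We use the standard bound $D(w,x)\ge\nm{\nabla f(w)-\nabla f(x)}^2/(2L)$ \cite[Theorem 2.1.5]{nesterov}. Put $A_j=(K^2/128)^j/L$.

\begin{lemma}\label{l:inv}
There is an absolute constant $c_0\ge3$ such that the following holds whenever $M\ge K^{c_0}+2jK^2$ and $0<A\le A_j$. Start $\NEA_j(A)$ with the leaders at $x$ and the mean of all $M$ models at $\bar x$. Let $x^+$ be its output, and define the residual $\rho=x^+-\bar x+A\nabla f(x^+)$. Then
\begin{equation}\label{inv}
A\,D(w,x^+)\ge\half\nm\rho^2+\ip\rho{x-w}\qquad\text{for all }w .
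\end{equation}
\end{lemma}

When $\bar x=x$, expanding \eqref{inv} gives \eqref{reach}. The inequality can be nested because it has no error term in $\bar x-x$, however far away the followers are.

\begin{proof}
For $j=0$ we have $x^+=\bar x-A\nabla f(x)$, so $\rho=A(\nabla f(x^+)-\nabla f(x))$. Hence
\[
AD(w,x^+)=AD(w,x)+AD(x,x^+)+\ip\rho{x-w},
\]
and $AD(x,x^+)\ge\half\nm\rho^2$ because $A\le1/L$.

Let $j\ge1$ and put $\omega_k=M_k/M$. Since $M_k\ge M-2K^2\ge M/2$ and $\eta/\omega_k\le A_{j-1}$, the induction hypothesis applies to every call. Replacing $f$ by $\eta f$, we may assume $\eta=1$ and $A=\Gamma$. Put $x_0=x$, $g_k=\nabla f(x_k)$ and $\Delta_k=x_k-x_{k-1}$. With $\rho_k$ the residual of call $k$,
\begin{equation}\label{inner}
D(w,x_k)\ge\ell_k(w):=\omega_k\bigl(\half\nm{\rho_k}^2+\ip{\rho_k}{x_{k-1}-w}\bigr)\qquad\text{for all }w .
\end{equation}

\emph{Step 1: the recursion.} Put $v=(\bar x-x_0)/\Gamma$, $G_k=v-g_k$ and $u_k=n_k^{-1}\sum_{l\le k}b_{kl}G_l$. Equivalently,
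\begin{equation}\label{u}
n_ku_k=(n_k-1)u_{k-1}+G_k .
\end{equation}
The $16\Gamma$ workers averaged at the start rest at $x_0+Mv/16$. The worker sent from call $l$ to call $k$ rests at $x_l-Mb_{kl}g_l$. Let $J_{kl}$ count the followers of call $k$ that were assigned just after call $l$, where $l=0$ means at the start. Adding up the models that enter call $k$ gives
\begin{equation}\label{rec}
\omega_k(\Delta_k-\rho_k)=n_ku_k-\frac1M\sum_{0\le l<k}J_{kl}\sum_{l<i<k}\Delta_i .
\end{equation}
Put $a_l=\sum_{k\ge l}b_{kl}$, so that $a_l\ge1$, $a_K=1$ and $\sum_la_l=\Gamma$. Each worker either takes part in call $i$ or rests, so $M_i+\sum_{l<i<k}J_{kl}=M$. Summing \eqref{rec} therefore gives
\begin{equation}\label{cons}
\sum_k\Delta_k=\sum_ka_kG_k+\sum_k\omega_k\rho_k .
\end{equation}

Let $\phi_k$ be the scalar solution $\Delta_k$ of \eqref{rec} for the input $G_k\equiv1$, $\rho_k\equiv0$. The matrix of this linear system is within $K^{O(1)}/M$ of the identity. Thus $|\phi_k-n_k|\le K^{O(1)}/M$, and $\phi_k\ge n_k/2$ if $c_0$ is large. Define
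\[
R_k=\sum_{l\ge k}\phi_l,\qquad q_k=\frac{x_K-x_{k-1}}{R_k},\qquad \delta_k=q_k-q_{k+1}\quad(k<K).
\]
By \eqref{cons}, $R_1=\Gamma$. The residual of the whole routine is $\rho=\Gamma(q_1-G_K)$.

\emph{Step 2: comparison with the last point.} Let $E_k=D(x_{k-1},x_K)/R_k$. For $k<K$,
\[
E_k-E_{k+1}=\frac{f(x_{k-1})-f(x_k)}{R_k}+\Bigl(\frac1{R_{k+1}}-\frac1{R_k}\Bigr)\bigl(f(x_K)-f(x_k)\bigr)+\ip{g_K}{\delta_k}.
\]
Convexity gives $f(x_K)-f(x_k)\ge R_{k+1}\ip{g_k}{q_{k+1}}$. Since $\Delta_k=R_kq_k-R_{k+1}q_{k+1}$, we obtain
\begin{equation}\label{step}
E_k-E_{k+1}\ge\frac{D(x_{k-1},x_k)}{R_k}+\ip{G_k-G_K}{\delta_k}.
\end{equation}
Sum this and use \eqref{inner} at $w=x_{k-1}$, also for $k=K$. For every $i$,
\begin{equation}\label{Ehat}
E_i\ge\hat E_i:=\sum_{k=i}^{K-1}\ip{G_k-G_K}{\delta_k}+\sum_{k=i}^K\frac{\omega_k\nm{\rho_k}^2}{2R_k}.
\end{equation}

\emph{Step 3: an affine lower bound.} Put $H_k=D(x_K,x_k)$. For each $k$,
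\[
D(w,x_K)=D(w,x_k)-H_k+\ip{G_K-G_k}{w-x_K}.
\]
Multiply by $a_k$, sum, and use $a_kD(w,x_k)\ge D(w,x_k)\ge\ell_k(w)$. By \eqref{cons} the resulting slope in $w$ is $-\rho$, so
\begin{equation}\label{affine}
\Gamma D(w,x_K)\ge\sum_k\bigl(\ell_k(x_K)-a_kH_k\bigr)+\ip\rho{x_K-w}.
\end{equation}
We have $a_kH_k\ge\max\{0,\ell_k(x_K)\}$, $H_K=0$, and $1\le\Gamma/R_k\le\Gamma/R_{k+1}$. Therefore
\[
\sum_k\bigl(\ell_k(x_K)-a_kH_k\bigr)\ge\Gamma\Bigl(\sum_k\frac{\ell_k(x_K)}{R_k}-\sum_{k<K}\frac{a_kH_k}{R_{k+1}}\Bigr).
\]
Moreover,
\[
-\frac{H_k}{R_{k+1}}=E_{k+1}+\ip{G_K-G_k}{q_{k+1}},\qquad
\half\nm\rho^2+\ip\rho{x_0-x_K}=\frac{\Gamma^2}2\bigl(\nm{G_K}^2-\nm{q_1}^2\bigr).
\]
By \eqref{Ehat} and \eqref{affine}, the left side of \eqref{inv} exceeds the right side by at least $\Gamma\mathcal S$, where
\begin{equation}\label{S}
\begin{split}
\mathcal S={}&\sum_{k<K}a_k\bigl(\hat E_{k+1}+\ip{G_K-G_k}{q_{k+1}}\bigr)\\
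&+\sum_k\omega_k\Bigl(\frac{\nm{\rho_k}^2}{2R_k}-\ip{\rho_k}{q_k}\Bigr)+\frac\Gamma2\bigl(\nm{q_1}^2-\nm{G_K}^2\bigr).
\end{split}
\end{equation}
Lemma~\ref{l:forms} shows that $\mathcal S\ge0$, which completes the induction.
\end{proof}

\section{Two Quadratic Forms}

Regard $q_1,\dots,q_K,G_1,\dots,G_K$ as free variables. They determine $\Delta_k=R_kq_k-R_{k+1}q_{k+1}$, with $R_{K+1}=0$, and then $\rho_k$ by \eqref{rec}. Besides $\mathcal S$, the private analysis needs $\mathcal Q=\hat E_1-\half\nm{q_1-G_K}^2$.

\begin{lemma}\label{l:forms}
For a sufficiently large absolute constant $c_0$ and all $M\ge K^{c_0}$,
\[
\mathcal S\ge0\qquad\text{and}\qquad\mathcal Q\ge\frac1{K^{c_0}M}\sum_k\nm{\rho_k}^2 .
\]
\end{lemma}

\begin{proof}
The coefficients are scalars that depend only on $K$ and $M$, so we may take all variables to be real numbers. Adding one constant to every $q_k$ and $G_k$ leaves each $\rho_k$ unchanged, by the definition of $\phi_k$. It therefore leaves $\mathcal Q$ unchanged, and by \eqref{cons} also $\mathcal S$. We call this a shift.

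\emph{Step 1: the limit $M\to\infty$.} In Steps 1 and 2 we have $\omega_k=1$, $\phi_k=n_k$ and $\rho_k=\Delta_k-n_ku_k$. Put $s_k=u_k-q_{k+1}$ for $1\le k<K$, and $s_0=0$. Then $\rho_K=q_K-G_K$. For $k<K$, using \eqref{u},
\[
\rho_k=R_k\delta_k-n_ks_k,\qquad G_k-\frac{q_k+q_{k+1}}2=n_ks_k-(n_k-1)s_{k-1}-(n_k-\half)\delta_k .
\]
Substituting in \eqref{Ehat} and telescoping gives
\begin{equation}\label{U}
\hat E_i=\half(q_i-G_K)^2+\sum_{k=i}^{K-1}U_k,\qquad
U_k=\frac{R_k+1-2n_k}2\delta_k^2-(n_k-1)s_{k-1}\delta_k+\frac{n_k^2}{2R_k}s_k^2 .
\end{equation}

Put $P_k=\sum_{l\le k}a_l$ and $\pi_k=n_k(a_k-1)$, with $P_0=\pi_0=0$. The product formula for $b_{kl}$ gives $\pi_{k-1}=(n_k-1)a_k$. Hence $\pi_k-\pi_{k-1}=a_k-n_k$ and $\pi_{K-1}=0$, and for $k<K$,
\[
a_kG_k=a_kq_{k+1}+(n_k+\pi_k)s_k-\pi_{k-1}(\delta_k+s_{k-1}).
\]
Let $V_k=\half(R_{k+1}-\pi_k)q_{k+1}^2-\pi_ks_kq_{k+1}$, so that $V_0=\frac\Gamma2q_1^2$ and $V_{K-1}=\half q_K^2$. For $k<K$,
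\[
a_k\bigl(\half q_{k+1}^2-G_kq_{k+1}\bigr)+\frac{\rho_k^2}{2R_k}-\rho_kq_k+V_{k-1}-V_k
=\frac{n_k^2}{2R_k}s_k^2-\pi_{k-1}\bigl(\half\delta_k^2+s_{k-1}\delta_k\bigr).
\]
To check this, substitute $q_k=q_{k+1}+\delta_k$; all terms containing $q_{k+1}$ cancel. Shift so that $G_K=0$, sum over $k<K$, and compare with \eqref{S} and \eqref{U}. The limit of $\mathcal S$ is
\[
\mathcal S_\infty=\sum_{k<K}\Bigl[P_{k-1}U_k+\frac{n_k^2}{2R_k}s_k^2-\pi_{k-1}\bigl(\half\delta_k^2+s_{k-1}\delta_k\bigr)\Bigr].
\]
For $2\le k<K$ define $\theta_k=\pi_{k-1}/P_{k-1}$ and
\[
\mathcal B_k(\theta)=(R_k+1-2n_k-\theta)\delta_k^2-2(n_k-1+\theta)\delta_ks_{k-1}+\frac{n_{k-1}(n_{k-1}-\theta)}{R_{k-1}}s_{k-1}^2 .
\]
Since $P_{k-2}+1=P_{k-1}(1-\theta_k/n_{k-1})$, regrouping gives
\begin{equation}\label{blocks}
\begin{split}
2\mathcal S_\infty&=\sum_{k=2}^{K-1}P_{k-1}\mathcal B_k(\theta_k)+(P_{K-2}+1)\frac{n_{K-1}^2}{R_{K-1}}s_{K-1}^2,\\
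2\mathcal Q_\infty&=(\Gamma-1)\delta_1^2+\sum_{k=2}^{K-1}\mathcal B_k(0)+\frac{n_{K-1}^2}{R_{K-1}}s_{K-1}^2 .
\end{split}
\end{equation}

\emph{Step 2: the blocks are positive definite.} Backward induction gives $a_k\le2n_k$, because
\[
a_k=1+\frac{(n_{k+1}-1)a_{k+1}}{n_k}\le1+\frac{2(n_k-\frac{15}{16})(n_k+\frac1{16})}{n_k}\le2n_k .
\]
Fix $2\le k<K$ and put $\gamma=n_k-1\ge\frac1{16}$. Summing the first $16\gamma$ and the last $16\gamma+1$ of the numbers $n_l$ gives
\[
P_{k-1}\ge\sum_{l<k}n_l\ge8\gamma(\gamma+1),\qquad R_k\ge(16\gamma+1)(1+\gamma/2).
\]
As $\pi_{k-1}=\gamma a_k\le2\gamma(\gamma+1)$, we get $0\le\theta_k\le\frac14$. Let $\theta\in[0,\frac14]$. Since $|n_{k-1}-n_k|\le\frac1{16}$, we have $n_{k-1}(n_{k-1}-\theta)\ge(\gamma+\frac34)^2$. Both diagonal entries of $\mathcal B_k(\theta)$ are positive, and its determinant satisfies
\begin{align*}
R_{k-1}\det\mathcal B_k(\theta)&\ge(R_k-2\gamma-\tfrac54)(\gamma+\tfrac34)^2-(\gamma+\tfrac14)^2(R_k+\gamma+\tfrac{17}{16})\\
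&\ge R_k(\gamma+\half)-(3\gamma^3+6\gamma^2+3.6\gamma+0.77)\\
&\ge14\gamma^2+5.6\gamma-0.27>\tfrac18 .
\end{align*}

Now shift so that $q_K=0$. Let $\xi=(q_1,G_K)$ for $\mathcal S$, and $\xi=G_K$ for $\mathcal Q$. In each case let $\chi$ be the vector of remaining variables. The limit form does not involve $\xi$. The vector $\chi$ is a linear function, with coefficients of size $K^{O(1)}$, of the variables $\delta_k,s_k$ that appear in \eqref{blocks}. So each limit form is at least $K^{-O(1)}\nm\chi^2$.

\emph{Step 3: finite $M$.} We evaluate the forms when only $q_1=y$ and $G_K=z$ are nonzero. Here $O(\cdot)$ hides factors $K^{O(1)}$ and $y^2+z^2\le1$. By \eqref{rec}, $\rho_1=\Gamma y$, $\rho_K=16\Gamma y/M-z$, and the other $\rho_k$ are $O(1/M)$. Also
\[
\phi_K=1-\frac{16(\Gamma-\phi_K)}M,\qquad 1-\omega_1=\frac{16(\Gamma-1)+48}M=\frac{16(\Gamma+2)}M .
\]
Substitution in \eqref{S} yields
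\begin{align*}
\mathcal S&=\frac\Gamma2\Bigl[\frac{\rho_K^2}{\phi_K}-z^2+(1-\omega_1)y^2\Bigr]+O(M^{-2})\\
&=\frac{8\Gamma}M\bigl[(\Gamma-1)z^2-2\Gamma yz+(\Gamma+2)y^2\bigr]+O(M^{-2}).
\end{align*}
The last bracket has determinant $\Gamma-2>0$. This is the purpose of the $48$ extra resting workers. Likewise, for $y=0$ we get $\mathcal Q=8(\Gamma-1)z^2/M+O(M^{-2})$.

Every coefficient of either form is within $K^{O(1)}/M$ of its limit. Hence there are $c_1\ge K^{-O(1)}$ and $c_2\le K^{O(1)}$ such that each form is at least
\[
\Bigl(c_1-\frac{c_2}M\Bigr)\Bigl(\nm\chi^2+\frac{\nm\xi^2}M\Bigr)-\frac{2c_2}M\nm\chi\nm\xi
\ge\Bigl(c_1-\frac{2c_2}{\sqrt M}\Bigr)\Bigl(\nm\chi^2+\frac{\nm\xi^2}M\Bigr).
\]
Finally, $\sum_k\rho_k^2\le K^{O(1)}(\nm\chi^2+\nm\xi^2)$. Both claims follow for large $c_0$.
\end{proof}

\section{Proofs of the Convergence Rates}

\begin{proof}[Proof of Proposition~\ref{p:none}]
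Choose $\lambda\in\{\mu,L\}$ with $|1-\eta\lambda|\ge\frac{\kappa-1}{\kappa+1}$, and let $f(w)=\frac\lambda2\nm w^2$. Symmetric pulls cancel in the mean model $\bar w_t$, so $\mathbb E\bar w_t=(1-\eta\lambda)^t\bar w_0$. Jensen's inequality gives $d_t\ge\nm{\mathbb E\bar w_t}^2$.
\end{proof}

When there are no workers left for another level, we continue with the silver recursion.

\begin{lemma}\label{l:silver}
If $m$ workers attain reach $A$ in $N$ iterations, they attain reach $(1+\sqrt2)A$ in $2N+1$ iterations.
\end{lemma}

\begin{proof}
Rescale $f$ so that $A=1$. Put $\tau=1+\sqrt2$ and $h=1/\tau=\sqrt2-1$. Run the schedule from $x_0$ to $x_1$. Move all workers to $y=x_1-hg_1$, by one step of rate $mh$ and an average. Then run the schedule from $y$ to $x_2$. Here $g_i=\nabla f(x_i)$, and we write $f_i=f(x_i)$ and $e=x_2-y$. Convexity gives
\[
h(f_1-f(w))+\half\nm{y-w}^2-\tfrac{h^2}2\nm{g_1}^2\le\half\nm{x_1-w}^2 .
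\]
Add \eqref{reach} for both runs and use $1-h^2=2h$:
\[
\tau(f_2-f(w))+\half\nm{x_2-w}^2+\bigl[\sqrt2(f_1-f_2)+h\nm{g_1}^2\bigr]+\half\nm{g_2}^2\le\half\nm{x_0-w}^2 .
\]
For the second run, \eqref{reach} at $w=x_2$ gives $\nm{g_2}\le\nm e$. At $w=x_1$ it then gives $f_1-f_2\ge\nm{g_2}^2-h\ip e{g_1}$. Multiply this by $\tau$ and subtract the convexity bound $f_1-f_2\le h\nm{g_1}^2-\ip e{g_1}$. This shows that the bracket is at least $\tau\nm{g_2}^2$. Since $\tau+\half=\half\tau^2$, we obtain \eqref{reach} with reach $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Call $j$ admissible if $j=0$ or $m\ge K^{c_0}+2jK^2$. (With no followers, the proof of Lemma~\ref{l:inv} for $j=0$ works for every $m$.) By Lemmas~\ref{l:inv} and~\ref{l:silver}, for admissible $j$ and any $i\ge0$, at most $2^{i+1}K^j-1$ iterations give reach
\[
A=2^{i\beta}(K^2/128)^j/L .
\]

Fix $K$ with $K^\nu\ge128$. Take the largest admissible $j$ with $2K^j\le T+1$, and then the largest $i$ with $2^{i+1}K^j\le T+1$. Then $2^iK^j>T/4$, and so
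\[
LA\ge(T/4)^\beta K^{j(2-\nu-\beta)},\qquad 2-\nu-\beta>0.2 .
\]
By maximality, either $K^j>T/(2K)$ or $j+1>(m-K^{c_0})/(2K^2)$. These two cases give the two terms of the minimum in (a).

If $m\ge T^\nu$, take instead $i=0$, $j=\lceil2c_0/\nu\rceil$ and $K=\lfloor(T/2)^{1/j}\rfloor$. Once $T$ exceeds a constant depending on $\nu$, we have $K\ge16$, the level $j$ is admissible, and $LA\ge c_\nu T^2$. For smaller $T$, one gradient step suffices. The last two bounds in (a) follow from \eqref{reach} at $w=w^*$.

If $f$ is $\mu$-strongly convex, \eqref{reach} gives $(1+\mu A)\nm{x^+-w^*}^2\le\nm{x-w^*}^2$. Part (b) follows from (a) by choosing $T$ so that $LA\ge\kappa$, using $1/(2-\nu)\le\half+\nu$ and adjusting the constants.
\end{proof}

\section{Proof of the Privacy Trade-off}

\begin{lemma}\label{l:noise}
In Lemma~\ref{l:inv}, let $A\le A_j/2$, and let gradient evaluation number $t$ have an arbitrary additive error $\zeta_t$. There are weights $\lambda_t>0$, determined by the schedule, such that
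\begin{equation}\label{noisy}
D(x,x^+)\ge\frac{\nm\rho^2}{2A}-A\sum_t\lambda_t^2\nm{\zeta_t}^2,\qquad\sum_t\lambda_t\le C_K\sqrt M\,(32\ln K)^j .
\end{equation}
The constant $C_K\ge1$ depends only on $K$.
\end{lemma}

\begin{proof}
For $j=0$ we have $\rho=A(\nabla f(x^+)-\nabla f(x)-\zeta)$. Thus $\nm\rho^2/(2A)\le2LA\,D(x,x^+)+A\nm\zeta^2$, and the weight $1$ works.

For $j\ge1$, normalize as in Section~\ref{s:inv}. Let $\zeta_{kl}$ be the error of the worker sent from call $l$ to call $k$. These errors move the mean entering call $k$ by $e_k=-\omega_k^{-1}\sum_{l<k}b_{kl}\zeta_{kl}$. Define $\rho_k$ by \eqref{rec}, so that the actual residual of call $k$ is $\rho_k-e_k$. Inequality \eqref{step} used only convexity. Sum it, apply the induction hypothesis, and use $\omega_k/R_k\le2$:
\[
\frac{D(x_0,x_K)}\Gamma\ge\frac{\nm\rho^2}{2\Gamma^2}+\mathcal Q-2\sum_k\nm{\rho_k}\nm{e_k}-\sum_k\frac1{\omega_kR_k}\sum_{t\text{ in call }k}\lambda_t^2\nm{\zeta_t}^2 .
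\]
By Lemma~\ref{l:forms}, $\mathcal Q-2\sum_k\nm{\rho_k}\nm{e_k}\ge-K^{c_0}M\sum_k\nm{e_k}^2$. By Cauchy--Schwarz, the errors $\zeta_{kl}$ can therefore be given weights totalling at most $C_K\sqrt M$.

The weights inside call $k$ are multiplied by $(\omega_kR_k)^{-1/2}$. We have $\omega_k\ge\half$ and $R_k\ge\half\sum_{l\ge k}n_l\ge(K-k+1)^2/128$. So these multipliers sum to at most $16(1+\ln K)\le32\ln K-1$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:private}]
Choose $K$, depending only on $\nu$, so large that
\[
K\le(K^2/128)^{1/2+\nu}\qquad\text{and}\qquad(32\ln K)^2\le(K^2/128)^{\nu/2}.
\]
Let $j$ be least with $A_j\ge2/\mu$, and put $M=\lceil K^{c_0}\rceil+2jK^2=O_\nu(\log\kappa)$. Form $M$ teams of $\lfloor m/M\rfloor$ workers, leaving any others idle. Each team averages in every iteration and so acts as one worker. Run $\NEA_j(1/\mu)$ on the teams $r$ times, with no followers. This takes at most $2rK^j=O_\nu(r\kappa^{1/2+\nu})$ iterations.

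With $\bar x=x$ and $A=1/\mu$, inequality \eqref{noisy} gives
\[
f(x)-f(x^+)\ge\frac1{2\mu}\nm{\nabla f(x^+)}^2-\frac1\mu\sum_t\lambda_t^2\nm{\zeta_t}^2 .
\]
By strong convexity, the first term on the right is at least $f(x^+)-f(w^*)$. Multiply the weights of run $i$ by $2^{-(r-i+1)/2}$, and let $t$ now range over all runs. Then
\begin{equation}\label{final}
f(\hat w)-f(w^*)\le2^{-r}\bigl(f(x)-f(w^*)\bigr)+\frac1\mu\sum_t\lambda_t^2\nm{\zeta_t}^2 ,
\end{equation}
and $W=\sum_t\lambda_t\le3C_K\sqrt M(32\ln K)^j$.

In evaluation $t$, each member of the team adds Gaussian noise of variance $2C^2W/(n^2\psi\lambda_t)$ per coordinate. This costs that worker $\psi\lambda_t/W$ in zCDP, so the total for any worker is at most $\psi$. All models are functions of the noisy gradients, which proves the privacy claim.

The error $\zeta_t$ is a bias of norm at most $\sigma_1$ plus the mean of at least $m/(2M)$ fresh Gaussian vectors. Hence
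\[
\sum_t\lambda_t^2\,\mathbb E\nm{\zeta_t}^2\le W^2\Bigl(\sigma_1^2+\frac{4MdC^2}{mn^2\psi}\Bigr).
\]
Our choice of $K$ gives $MW^2=O_\nu(\kappa^{\nu/2}\log^2\kappa)=O_\nu(\kappa^\nu)$. Taking expectations in \eqref{final} finishes the proof.
\end{proof}

\end{document}
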